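# Planning Thermostatic Loads on a Switching Grid: An Additive Error Bound and a Matching NP-Hardness Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest ON–OFF operation of $N$ thermostatically controlled loads under a price forecast, hard comfort limits and an exact energy budget, when the loads switch only at multiples of a period $T_m$. Let $V$ be the larger of the total rise and the total fall of the price. We give a polynomial-time algorithm that meets all constraints exactly and exceeds the ON–OFF optimum by at most $NT_mV$. It requires that each load can hold both of its comfort limits and that its comfort band is at least two control steps wide. We then show that guaranteeing any strictly smaller error is NP-hard. This holds for every $N$ and every number of monotone price segments, with identical loads, constant ambient temperature and two price levels. In particular, it holds for one load facing one price step. Under the Exponential Time Hypothesis, a smaller error requires time nearly exponential in the number of periods. The hard instances use short switching periods and data with polynomially many digits.

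## I. Introduction

A building stores heat, so its air conditioner (AC) can shift consumption toward cheap hours without leaving the comfort range. A utility that serves many ACs can use this freedom when it buys energy a day ahead. Fontes, Halder, Becerril and Kumar [1] study the resulting planning problem. They relax the ON–OFF controls to the interval $[0,1]$, give explicit strategies for monotone prices, and treat other prices segment by segment. They also ask whether the discrete optimum can be recovered from the relaxed one.

The discrete benchmark in [1, Sec. V] is the mixed-integer linear program (MILP) with one binary decision per load and switching period. For two homes and a one-minute period, a commercial solver was reported to need more than a day [2], [3]. We determine exactly how closely efficient methods can approach the optimum of this MILP in the worst case.

- **An error of $NT_mV$ is achievable** in polynomial time under the mild Assumption A1 below. The loads may differ and the ambient temperature may vary (Theorem 1).
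- **No smaller error is achievable** in polynomial time unless P = NP. This is so for each fixed number of loads and of monotone price segments, even with identical loads and constant ambient temperature (Theorem 2 and Corollary 1).

The bounds agree, including the constant. For a monotone price, the threshold is the cost of moving one ON period per load from the cheapest time to the dearest. The lower bound applies to every polynomial-time recovery procedure. Both results concern switching on a grid. They do not cover the duty-cycle controls of [1, Sec. II], whose switching instants may fall anywhere within a period.

Among earlier results, sum-up rounding [4] approximates a relaxed trajectory to first order in the grid size, but meets state constraints only up to a tolerance. Fink and Hurink [5] minimize cost in polynomial time for heat buffers without state-dependent losses. Mousa, Schewe and Wojtczak [6] prove NP-completeness for one-dimensional systems with many constant-rate modes and switching costs. Our loads have two modes, no switching costs, and Newtonian losses. For this model, [2, Sec. 3.3] notes that the MILP lacks total unimodularity, but proves no complexity bound.

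Section II states the problem. Section III gives the algorithm and Section IV the lower bound. Section V concludes, and the Appendix proves the lemmas.

## II. Optimal Planning Problem

As in [1], the temperature of load $i\in[N]:=\{1,\dots,N\}$ obeys
$$\dot x_i=-\alpha_i(x_i-\hat x)-\beta_iu_i,\qquad L_i\le x_i\le U_i .$$
The horizon consists of $n$ *slots* of length $T_m$, numbered $0,\dots,n-1$. In slot $k$, the control $u_{i,k}\in\{0,1\}$ and the ambient temperature $\hat x_k$ are constant, and the mean price is $\pi_k$. Put
$$a_i=e^{-\alpha_iT_m},\qquad c_i=1-a_i,\qquad y_{i,k}=\tfrac{\alpha_i}{\beta_i}\big(\hat x_0-x_i(kT_m)\big),$$
$$d_{i,k}=\tfrac{\alpha_i}{\beta_i}(\hat x_k-\hat x_0),\qquad \ell_i=\tfrac{\alpha_i}{\beta_i}(\hat x_0-U_i),\qquad r_i=\tfrac{\alpha_i}{\beta_i}(\hat x_0-L_i).$$
A larger $y$ means a colder room. The temperature is monotone within a slot, so it suffices to impose the comfort limits at grid points. We obtain problem **(G)**:
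$$
\begin{aligned}
\text{Minimize }\ &J=T_m\sum_{i,k}\pi_ku_{i,k}\\
\text{subject to }\ &y_{i,k+1}=a_iy_{i,k}+c_i(u_{i,k}-d_{i,k}),\\
&\ell_i\le y_{i,k}\le r_i\qquad(0\le k\le n),\\
&\sum_{i,k}u_{i,k}=E,\qquad u_{i,k}\in\{0,1\}.
\end{aligned}
$$
The Euler discretization used in [2], [3] has the same form, with $a_i=1-\alpha_iT_m$.

The input consists of the integer $E$ and the rational numbers $a_i\in(0,1)$, $d_{i,k}$, $\ell_i$, $r_i$, $y_{i,0}$ and $\pi_k$. The factor $T_m$ in $J$ only sets the unit of cost. A binary sequence for one load is a *schedule*. A schedule, or a prefix of one, is *admissible* if its states stay in the band $[\ell_i,r_i]$. A *feasible plan* consists of $N$ admissible schedules with $E$ ON slots in total. The optimal cost is $J^*$.

With $[t]^+=\max\{t,0\}$, define
$$V^\pm=\sum_{k=1}^{n-1}\big[\pm(\pi_k-\pi_{k-1})\big]^+,\qquad V=\max\{V^+,V^-\}.$$
For a monotone price, $V=|\pi_{n-1}-\pi_0|$.

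## III. Approximation of the Solution: General Case

*Assumption A1:* For all $i$ and $k$:

1. The initial state satisfies $\ell_i\le y_{i,0}\le r_i$.
2. The relaxed controls that hold the temperature at $U_i$ and at $L_i$ lie in $[0,1]$. That is, $\ell_i+d_{i,k}\ge0$ and $r_i+d_{i,k}\le1$.
3. The band is at least two control steps wide: $r_i-\ell_i\ge2c_i$.

The last condition holds whenever $U_i-L_i\ge2\beta_iT_m$.

**Theorem 1.** *Under A1, the algorithm below decides whether (G) is feasible. If it is, the algorithm returns a feasible plan with*
$$J\le J^*+NT_mV .$$
*It uses $O(Nn^5+N^2n^2)$ arithmetic operations on rationals of polynomial length.*

### A. Algorithm

We extend a prefix by one of four rules:

- the *warm rule*: choose OFF unless the next state would be below $\ell_i$;
- the *cold rule*: choose ON unless the next state would be above $r_i$;
- always ON;
- always OFF.

The cold and warm rules are grid versions of the two phases of the explicit control in [1, Thm. 2]. For each load we build tables $\mathcal T_0,\dots,\mathcal T_n$ of admissible prefixes.

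**(A.1)** Let $\mathcal T_0$ contain the empty prefix. Perform (A.2) and (A.3) for $k=1,\dots,n$.

**(A.2)** For every $j<k$, every prefix in $\mathcal T_j$ and each of the four rules, extend the prefix to length $k$ by that rule. The admissible results are the *candidates*.

**(A.3)** Group the candidates by their number of ON slots and by $\lfloor2y_{i,k}/c_i^2\rfloor$. Put one cheapest member of each group into $\mathcal T_k$.

**(A.4)** Choose one schedule from the final table of each load so that the total number of ON slots is $E$ and the cost is least. If there is no such choice, report infeasibility.

### B. Proof of the approximation result

Thinning a dynamic program is a standard device from knapsack approximation [7]. The difficulty here is that an arbitrarily small change of state can make the optimal continuation inadmissible. The next lemma overcomes this by following a given schedule while the cumulative numbers of ON slots differ by at most one.

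**Lemma 1.** *Assume A1. For every admissible schedule $u$ of a load, its table $\mathcal T_n$ contains a schedule with the same number of ON slots whose cost exceeds that of $u$ by at most $T_mV$.*

Applying Lemma 1 to each schedule of an optimal plan proves the feasibility and cost claims of Theorem 1.

For the running time, note that each ON slot contributes between $c_i(1-kc_i)$ and $c_i$ to $y_{i,k}$. Prefixes of length $k$ with equally many ON slots therefore end in an interval of length at most $k^2c_i^2$. Hence $|\mathcal T_k|\le(k+1)(2k^2+2)$. Extending all table entries slot by slot takes $O(n^5)$ operations per load.

Step (A.4) needs only the cheapest schedule for each load and each number of ON slots. It is a dynamic program over the loads and the energy used so far, and takes $O(N^2n^2)$ operations. Every state is obtained from the input by at most $n$ affine updates, so it has polynomial length. ∎

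### C. Example

The nonmonotone example of [1] has $N=2$, $\alpha=0.1$, $\beta=2$, $\hat x=30$, $[L,U]=[18,22]$, and price $5-\sin(2\pi t/24)$ over 24 hours. Thus $[\ell,r]=[0.4,0.6]$ and $V\le2$. With $T_m$ equal to one minute, A1 holds and Theorem 1 bounds the error by $1/15$. For scale, the relaxed cost reported in [1] is about $112.66$.

## IV. Limit of Approximation: Monotone and Nonmonotone Price Cases

*Hypothesis H1:* The loads have the same parameters and the same initial state, and the ambient temperature is constant.

Under H1 we drop the index $i$, and $d_k=0$. Fix any nominal AC, given by rationals $\alpha>0$ and $0<\ell^\circ<r^\circ<1$. The times it needs to cross its band when OFF and when ON are
$$t^0=\frac1\alpha\ln\frac{r^\circ}{\ell^\circ},\qquad t^1=\frac1\alpha\ln\frac{1-\ell^\circ}{1-r^\circ}.$$

**Theorem 2.** *Fix a nominal AC and integers $N,M\ge1$. Let $K=\lceil M/2\rceil$, and fix a rational $T_1>(K-1)(t^0+t^1)$. There is a polynomial-time map from 3-CNF formulas with sufficiently many clauses $\nu$ to instances of (G) with $N$ loads satisfying A1 and H1, such that:*

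1. *The price takes the values $0$ and $1$, starts at $0$, and changes exactly $M$ times. It thus has $M$ monotone segments and $K$ peaks, and $V=K$.*
2. *We have $\nu\le n\le\nu(\log\nu)^{O(1)}$. As $\nu\to\infty$, the band tends to $[\ell^\circ,r^\circ]$, the time of the first price change tends to $T_1$, and the horizon $nT_m$ stays bounded.*
3. *If the formula is satisfiable, the instance is feasible and $J^*=0$.*
4. *Otherwise, every admissible schedule is ON at least once in every peak. Every feasible plan then costs at least $NT_mV$.*

We use the Exponential Time Hypothesis (ETH) in the following form, which is equivalent to the usual one by [8]: for some $\eta>0$, 3-SAT with $\nu$ clauses cannot be decided in time $O(2^{\eta\nu})$.

**Corollary 1.** *Fix $N,M\ge1$. Consider feasible instances with $N$ loads that satisfy A1 and H1 and have a two-level price with $M$ monotone segments. Unless P = NP, no polynomial-time algorithm always returns a feasible plan with*
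$$J<J^*+NT_mV.$$
*Under ETH, there is a constant $\gamma$ such that no algorithm does so in time $2^{n/(\log n)^\gamma}$ times a polynomial in the input length.*

*Proof.* Run such an algorithm, within its time bound, on the instance from Theorem 2. It returns a feasible plan of cost below $NT_mV$ exactly when the formula is satisfiable. For large enough $\gamma$ we have $n/(\log n)^\gamma=o(\nu)$. ∎

Enumerating the $2^n$ schedules of each load and then applying (A.4) solves (G) exactly. The exponent in Corollary 1 is therefore optimal up to logarithmic factors. Two price levels are also the fewest possible, since Theorem 1 is exact for a constant price.

The proof of Theorem 2 rests on the following idea. Each peak lasts exactly as long as the room takes to warm from $L$ to $U$. To stay OFF throughout a peak, the AC must enter it at $L$. This condition is a polynomial equation in $\theta=1/a$ whose coefficients are determined by the controls. We choose $\theta$ so that its minimal polynomial encodes the formula.

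### A. Two auxiliary results

The first lemma turns a formula into a graph on integers in which adjacency depends only on distance. It combines Karp's graph of literal occurrences [9] with routing in a Beneš network [10].

**Lemma 2.** *Fix a positive integer $\Lambda$. From a 3-CNF formula with $\nu$ clauses one can compute, in polynomial time, a multiple $g$ of $\Lambda$ with $\nu\le g\le\nu(\log\nu)^{O(1)}$ and a graph on a vertex set $\Omega\subset\Lambda\mathbb Z\cap[0,g)$. The vertices are partitioned into cliques of size at most three, called cells, and:*

*(a) The formula is satisfiable if and only if there is a transversal, meaning an independent set that meets every cell.*

*(b) Two vertices are adjacent whenever their distance equals the length of some edge.*

*(c) The edges have $(\log\nu)^{O(1)}$ distinct lengths.*

Next, let $\Delta$ be a finite nonempty set of integers at least $2$, and let $m=\max\Delta$. For a positive integer $D$, define
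$$W(z)=z+\sum_{f\in\Delta}(z^f-z^{-f}),$$
$$A=z^m(W-1),\qquad B=z^m(W+1),\qquad \Phi=z^DA-B.\tag{1}$$
For $D>2m$, the polynomial $\Phi$ is monic of degree $D+2m$ and has coefficients in $\{0,\pm1\}$.

**Lemma 3.** *If $D$ is a power of two and $D>2m\big(1+4\ln(2|\Delta|+2)\big)$, then $\Phi$ is irreducible over $\mathbb Q$.*

The general irreducibility bounds for polynomials with a large gap, surveyed and improved in [11], are exponential in the number of terms. The form (1) lets an Eisenstein-type argument modulo $2$ replace them. The rest of the proof adapts the treatment of reciprocal factors and the height estimate in [11, Secs. 1–2], and uses Smyth's theorem [12].

### B. The instance

Measure time in units of $1/\alpha$. All limits are as $\nu\to\infty$, uniformly in the formula, and $\nu$ is taken sufficiently large. We first define an instance with algebraic data. It is rounded in Section IV-C.

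*The switching period.* Apply Lemma 2 with $\Lambda=\lceil3/(1-r^\circ)\rceil$. The *shape* of a cell or an edge $S$ is the set $S-\min S$. Let $S_1,\dots,S_\sigma$ be the distinct shapes. By Lemma 2(c), $\sigma\le(\log\nu)^{O(1)}$.

Let $D$ be the least power of two with $D\ge g\sigma^2\lceil\log_2g\rceil$. Choose an integer $I$ with
$$\frac{2gI^2}{D}\to\kappa:=\frac{2}{T_1(e^{T_1}-1)}.$$
Then $I/\sigma\to\infty$. Put $S_i=\{0\}$ for $\sigma<i\le I$, and let
$$\Delta=\bigcup_{i=1}^{I}\,(2ig+S_i).$$
We call the sets $2ig+S_i$ *blocks*. Elements of different blocks are more than $g$ apart. Moreover,
$$m=2Ig=O(D/I),\qquad|\Delta|\le3I,\qquad\sum_{f\in\Delta}f=gI(I+1)+O(g\sigma^2).$$
In particular, Lemma 3 applies. Uniformly for bounded $s$,
$$W(e^{s/D})=e^{s/D}+2\sum_{f\in\Delta}\sinh(fs/D)\to1+\kappa s.$$
Hence, at $z=e^{s/D}$,
$$z^{-m}\Phi(z)=(z^D-1)W(z)-(z^D+1)\to\kappa s(e^s-1)-2 .$$
The limit is strictly increasing for $s>0$ and vanishes at $s=T_1$. Therefore $\Phi$ changes sign on $[1+T_1/(2D),\,1+2T_1/D]$. Bisection on this interval converges to a root $\theta$, and $D\ln\theta\to T_1$. Set $a=1/\theta$.

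*The price and the band.* Fix a rational $y^*\in(\ell^\circ,r^\circ)$ so close to $r^\circ$ that
$$t^*:=\ln\frac{1-y^*}{1-r^\circ}<T_1-(K-1)(t^0+t^1).$$
Choose integers $n_0,n_1,n_*$ with $(n_0,n_1,n_*)\,T_1/D\to(t^0,t^1,t^*)$. Put
$$w=2m+g,\qquad b_j=D+w+(j-1)(n_0+n_1)\quad(1\le j\le K).$$
Since $w=o(D)$, the choice of $y^*$ gives
$$b_K-D<D-n_*.\tag{2}$$

Let $n=b_K+n_0$ if $M$ is odd, and $n=b_K+n_0+n_1$ if $M$ is even. The price is $1$ on the peaks $b_j\le k<b_j+n_0$, and $0$ elsewhere. Define the band by
$$\ell=a^{n_0}r,\qquad1-r=a^{n_1}(1-\ell).\tag{3}$$
Thus $n_0$ OFF slots lead from $r$ to $\ell$, and $n_1$ ON slots lead back. The solution of (3) tends to $(\ell^\circ,r^\circ)$.

*A reference sequence.* Let
$$Z=\{\min S-2ig:\ S\text{ is a cell of shape }S_i,\ i\le\sigma\}.$$
The sets $\Omega$, $\Omega+1$, $\Omega+\Delta$ and $\Omega-\Delta$ are pairwise disjoint subsets of $[-m,m+g)$. The last consists of negative numbers and contains $Z$. Define integers $R_0,\dots,R_{n-1}$ as follows.

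**(R1)** For $k\ge b_1$, let $R_k=1-\pi_k$.

**(R2)** For $0\le k<w$, let
$$(R_k,R_{D+k})=\begin{cases}(1,1)&\text{if }k-m\in\Omega,\\(1,0)&\text{if }k-m\in(\Omega+1)\cup(\Omega+\Delta),\\(0,2)&\text{if }k-m\in Z,\\(0,1)&\text{otherwise.}\end{cases}$$

**(R3)** For $w\le k<b_K-D-m$ with $R_{D+k}\ne R_{D+k+m}$, let $R_k=1-R_{D+k}$. There are at most $2Km$ such $k$.

**(R4)** For $D-n_*\le k<D$, let $R_k=1$.

**(R5)** For the remaining $k<D-n_*$, let $R_k=\lfloor(k+1)y^*\rfloor-\lfloor ky^*\rfloor$.

By (2), these rules concern disjoint sets of indices. The sequence $R$ is not a schedule, because it takes the value $2$.

*The initial state and the budget.* Any input sequence $u$ produces the states
$$y_k=\theta^{-k}\Big(y_0+(\theta-1)\sum_{i<k}u_i\theta^i\Big).$$
Choose $y_0$ so that the input $R$ produces the state $r$ at time $b_1$. By (3) and (R1), it then produces $r$ at every $b_j$. Consequently, every schedule $u$ satisfies
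$$y_{b_j}-r=(\theta-1)\theta^{-b_j}F_j(\theta),\qquad F_j(z):=\sum_{k<b_j}(u_k-R_k)z^k.\tag{4}$$
Finally, let $E=N\big(\sum_kR_k-2C\big)$, where $C$ is the number of cells.

### C. Proof of the hardness result

Two lemmas relate schedules to transversals.

**Lemma 4.** *We have $y_0\to y^*$. If a transversal exists, there is an admissible schedule with $E/N$ ON slots that is OFF throughout all peaks.*

**Lemma 5.** *If $\Phi$ divides $F_j$ for some schedule $u$ and some $j\le K$, then a transversal exists.*

It remains to make the data rational. Let $\varepsilon=2^{-2n^2}$. Replace $a$ and $y_0$ by rationals $a'$ and $y_0'$ within $\varepsilon/(n+1)$ of them. Replace the band by $[\ell',r']$, with rational endpoints
$$\ell'\in[\ell-2\varepsilon,\ell-\varepsilon],\qquad r'\in[r+\varepsilon,r+2\varepsilon].$$
These numbers need $O(n^2)$ digits and are computed in polynomial time by bisection for $\theta$. The integers $I,n_0,n_1,n_*$ are computed from approximations of the fixed constants to within $1/\nu$. The rounded instance has $T_m=-\ln a'=(T_1+o(1))/D$ and $n=O(D)$. It satisfies A1, H1 and items 1 and 2 of Theorem 2.

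For any schedule, the exact and rounded states satisfy
$$y'_{k+1}-y_{k+1}=a'(y'_k-y_k)+(a'-a)(y_k-u_k).$$
Since $y_k\in[0,1]$, they differ by at most $\varepsilon$ at all times. The schedule from Lemma 4 therefore stays admissible. Giving it to all $N$ loads proves item 3.

For item 4, suppose that a schedule is admissible for the rounded instance and is OFF throughout peak $j$. Its exact states satisfy
$$y_{b_j}\le r+3\varepsilon,\qquad(\ell/r)\,y_{b_j}=y_{b_j+n_0}\ge\ell-3\varepsilon.$$
By (4), $|F_j(\theta)|=O(n\varepsilon)$.

Every root $\xi$ of $\Phi$ has $|\xi|<2$, because $\Phi$ is monic with coefficients in $\{0,\pm1\}$. The coefficients of $F_j$ have modulus at most $2$, so $|F_j(\xi)|\le2^{n+1}$. If the irreducible polynomial $\Phi$ did not divide $F_j$, the resultant $\prod_\xi F_j(\xi)$ would be a nonzero integer. Since $\deg\Phi<n$, this would give $|F_j(\theta)|\ge2^{-n^2}$, a contradiction for large $n$.

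Hence $\Phi$ divides $F_j$. By Lemmas 5 and 2(a), the formula is satisfiable. ∎

### D. Example and scope

For the AC of Section III-C, $t^0=t^1\approx4.05$ hours. Theorem 2 applies with $M=1$ and $T_1=19.9$ hours, and also with $M=3$ and $T_1=11.8$ hours. In both cases the limiting horizon is just under one day.

Flat pieces of the price are not essential. For $M=1$, adding $\delta k/n^2$ to $\pi_k$ makes the price strictly increasing. It raises $V$ by at most $\delta$ and every cost by at most $\delta NT_m$. So for each fixed $\rho<1$, the error $\rho NT_mV$ remains NP-hard to guarantee for strictly increasing prices.

Hard comfort limits are essential. Suppose the limits on $y$ may be exceeded by $\delta$. Then one can extend prefixes slot by slot, keeping a cheapest one for each number of ON slots and each state interval of width $\delta/n$. The accumulated state error is at most $\delta$. Under A1, this gives cost at most $J^*$ in time polynomial in the input length and $1/\delta$. Theorem 2 is also asymptotic in $n$, and makes no claim about solver time at any one switching period.

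## V. Conclusions

For thermostatic loads that switch on a grid and satisfy A1, the best additive guarantee available in polynomial time is exactly $NT_mV$, unless P = NP. It is attained by joining grid versions of the explicit strategies of [1]. Identical loads, constant ambient temperature and few monotone price segments are the features that [1] uses to simplify the relaxed problem. Even together, they do not lower this threshold for the ON–OFF problem.

## Appendix: Proof of Intermediate Results

### A. Proof of Lemma 1

Drop the index $i$. By A1.2, from a state in the band, an ON slot does not decrease $y$ and an OFF slot does not increase it. The two possible next states differ by $c\le r-\ell$. The warm and cold rules therefore preserve admissibility.

By (A.3), each candidate has a *representative* in the table of its length. The representative has the same number of ON slots, no greater cost, and a final state within $c^2/2$ of the candidate's.

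Let $y_k$ be the states of $u$. By A1.3, either $y_n\le r-c$ or $y_n\ge\ell+c$. The substitution
$$(u,\,y,\,d,\,\ell,\,r,\,\pi)\mapsto(1-u,\,-y,\,1-d,\,-r,\,-\ell,\,-\pi)$$
exchanges these cases and exchanges $V^+$ with $V^-$. It preserves the dynamics, A1, the set of four rules, cost differences, and the stated properties of representatives. We may therefore assume $y_n\le r-c$.

Let $k^*\le n$ be the least index such that $u_k=1$ for all $k^*\le k<n$. Then
$$y_k\le r-c\qquad(k^*\le k\le n).\tag{5}$$

For an admissible prefix $v$ of length $k$ with final state $y'$, put
$$s=\sum_{j<k}(u_j-v_j),\qquad\delta=(y'-y_k)/c.$$
Say that $v$ *tracks* $u$ if $s\in\{0,1\}$ and
$$0\le(-1)^s\delta\le1+c/2,\tag{6}$$
$$\sum_{j<k}\pi_j(v_j-u_j)+s\,\pi_{k-1}\le\sum_{0<j<k}[\pi_j-\pi_{j-1}]^+,\tag{7}$$
where $\pi_{-1}:=\pi_0$. The empty prefix tracks $u$.

Appending slot $k$ changes the left side of (7) by $s(\pi_k-\pi_{k-1})$, where $s$ is the value before that slot. So (7) persists as long as $s\in\{0,1\}$. Passing to a representative also preserves (7).

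Take a tracking prefix in $\mathcal T_j$ with $j<k^*$. Extend it by the warm rule if $s=0$, and by the cold rule if $s=1$. Stop after the first slot in which the extension differs from $u$, or at length $k^*$. In a slot where they agree, $s$ is unchanged and $\delta$ becomes $a\delta$. For a slot where they differ, we use $a(1+c/2)\le1-c/2$.

- If $s=0$, then $\delta\ge0$, so the warm rule is OFF whenever $u$ is OFF. A difference changes $s$ to $1$ and $\delta$ to $a\delta-1\in[-1,-c/2]$.
- If $s=1$, then $\delta\le0$, so the cold rule is ON whenever $u$ is ON. A difference changes $s$ to $0$ and $\delta$ to $a\delta+1\in[c/2,1]$.

Passing to the representative changes $\delta$ by at most $c/2$. Hence, immediately after a difference, the representative tracks $u$. We repeat the procedure from it until length $k^*$ is reached.

If $k^*>0$, then $u$ is OFF in slot $k^*-1$. In that slot the warm rule chooses OFF when $s=0$. By (5), the cold rule chooses ON when $s=1$. In both cases the candidate of length $k^*$ has $s=0$ and $\delta\le1$. Thus $\mathcal T_{k^*}$ contains a prefix that satisfies (7) with $s=0$ and $\delta\le1+c/2$. This is also true when $k^*=0$.

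If $k^*=n$, we are done. Otherwise, extend this prefix by always choosing ON. At each time $k>k^*$ its state is at most $y_k+ca(1+c/2)\le r$, by (5). Its state does not decrease, so the extension is admissible. It has $s=0$ and satisfies (7). Its representative in $\mathcal T_n$ is the required schedule. ∎

### B. Proof of Lemma 2

*The initial graph.* Replace the occurrences of each variable by distinct variables tied together by a cycle of implications. This gives an equisatisfiable formula of size $O(\nu)$. Its clauses have at most three literals, and each variable occurs at most three times.

Create a vertex for each literal occurrence and a cell for each clause. Join complementary occurrences by a *link*. A transversal exists exactly when the formula is satisfiable, and each vertex has at most two links.

Number the vertices $v=0,1,\dots$, consecutively within each cell. Give $v$ the two *ports* $2v$ and $2v+1$. Orient the links, and assign each end of a link its own port at that vertex. Extend the map from initial to final ports to a permutation of $\{0,\dots,2^b-1\}$, where $2^b=O(\nu)$.

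*Routing.* Every permutation of $\{0,\dots,2^b-1\}$ is a composition of $2b-1$ permutations, each of which changes at most one binary digit of each argument. Such a decomposition is computable in polynomial time [10]. Each link therefore has a route $j_0,\dots,j_{2b-1}$ from its initial port to its final port. Successive terms differ by $0$ or by a signed power of two below $2^b$. For each $i$, different links have different values of $j_i$.

Replace each link $vv'$ by a path
$$v,\ p_0,\ p_0',\ \dots,\ p_{2b-1},\ p_{2b-1}',\ v',$$
and make each pair $\{p_i,p_i'\}$ a new cell. A transversal containing $v$ must contain every $p_i'$, so it omits $v'$. Conversely, an old transversal extends by taking all the $p_i'$ if it contains $v$, and all the $p_i$ otherwise. This proves (a). The new graph has maximum degree at most four.

Assign the labels
$$\lambda(v)=2(4b+1)v,\qquad\lambda(p_i)=(4b+1)j_i+2i+1,\qquad\lambda(p_i')=\lambda(p_i)+1.$$
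They are distinct and of size $O(\nu b)$. Their differences along edges take $O(b)$ values.

*Positions.* Color the graph properly with five colors. The *type* of a vertex $x$ consists of its color and the set of differences $\lambda(x')-\lambda(x)$ over its neighbors $x'$. Number the types $1,\dots,t$, where $t=O(b^4)$.

Let $s_i=i+2ti^2$. A nonzero difference $s_i-s_j$ determines $i-j$, by reduction modulo $2t$, and then determines $i+j$. Place the vertex $x$ at the integer
$$\Lambda\big(2s_t\,\lambda(x)+s_{\mathrm{type}(x)}\big).$$
These positions are distinct and at most $\nu(\log\nu)^{O(1)}$. Let $g$ be the least multiple of $\Lambda$ above all of them. The length of an edge is determined by its label difference and two types, which proves (c).

For (b), suppose that an ordered pair $(\tilde x,\tilde x')$ has the same position difference as an edge $(x,x')$. Since $|s_i-s_j|<s_t$, the two pairs have the same label difference and the same difference of $s$-values. The latter is nonzero, because $x$ and $x'$ have different colors. Hence $\tilde x$ has the type of $x$. It therefore has a neighbor with label
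$$\lambda(\tilde x)+\lambda(x')-\lambda(x)=\lambda(\tilde x').$$
Labels are distinct, so this neighbor is $\tilde x'$. ∎

### C. Proof of Lemma 3

Since $B=A+2z^m$ and $D$ is a power of two,
$$\Phi(1)=-2,\qquad\Phi\equiv(z+1)^DA\pmod2.$$
Factor $\Phi$ into monic irreducible integer polynomials. Exactly one factor takes an even value at $1$. The others are coprime to $z+1$ modulo $2$, so this factor has degree at least $D$. Suppose there is another factor $\Psi$. Then $\deg\Psi\le2m$.

As $\Phi(0)=1$, the roots of $\Phi$ are nonzero. Each root $\xi$ satisfies $(\xi^D-1)W(\xi)=\xi^D+1$. Therefore
$$\xi^D\ne1,\qquad W(\xi)=\frac{\xi^D+1}{\xi^D-1}.$$
If $1/\xi$ were also a root, we would get
$$0=W(\xi)+W(1/\xi)=\xi+1/\xi.$$
Then $\xi^4=1$, which contradicts $\xi^D\ne1$ because $4$ divides $D$. Hence $\Psi$ is nonreciprocal, meaning that $z^{\deg\Psi}\Psi(1/z)\ne\pm\Psi(z)$.

Smyth's theorem [12] states that a monic irreducible nonreciprocal integer polynomial with nonzero constant term satisfies
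$$\mathcal M(\Psi):=\prod_{\Psi(\xi)=0}\max\{1,|\xi|\}\ge1.3247\ldots$$
In particular, $\mathcal M(\Psi)>e^{1/4}$.

No root of $\Phi$ is a root of $A$, since it would also be a root of $B$ and hence of $B-A=2z^m$. So $\prod_{\Psi(\xi)=0}A(\xi)$ is a nonzero integer.

Let $H=2|\Delta|+2$, the number of terms of $A$ and of $B$. For a root with $|\xi|\le1$ we have $|A(\xi)|\le H$. For a root with $|\xi|>1$ we have
$$|A(\xi)|=|\xi|^{-D}|B(\xi)|\le H|\xi|^{2m-D}.$$
Multiplying over the roots of $\Psi$ gives
$$1\le H^{2m}\mathcal M(\Psi)^{2m-D}\le H^{2m}e^{-(D-2m)/4}<1,$$
a contradiction. ∎

### D. Proof of Lemma 4

*The trajectory before the first peak.* Let $\rho_k$ be given by the formula in (R5) for all $k<D-n_*$, and let $\rho_k=1$ for $D-n_*\le k<b_1$. Let $\tilde y$ be the trajectory of $\rho$ started at $y^*$.

Below $D-n_*$, the sum of $\rho_k-y^*$ over any interval has modulus at most one. Summation by parts gives
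$$|\tilde y_k-y^*|\le c=o(1)\qquad(k\le D-n_*).$$
Afterwards $\tilde y$ increases, and the choice of $n_*$ gives $\tilde y_{b_1}\to r^\circ$.

Below $b_1$, the sequences $R$ and $\rho$ differ in $O(m)$ places, by at most two in each. The effect on any state is $O(cm)=o(1)$. The input $R$ leads from $y_0$ to $r$, and $a^{b_1}\to e^{-T_1}>0$. It follows that $y_0\to y^*$.

By the same estimate, any schedule that agrees with $R$ outside the two windows of (R2) has $y_k=\tilde y_k+o(1)$, uniformly for $k\le b_1$. For such a schedule,
$$y_k>\ell\quad(k\le b_1),\qquad y_k<r\quad(k\le D-n_*).\tag{8}$$

*The schedule.* Let $X$ be a transversal and let $Q=\sum_{p\in X}z^p$. Define $u_k$ as $R_k$ plus the coefficient of $z^k$ in $Q\Phi$. Write $q_j$ and $\omega_j$ for the coefficients of $z^j$ in $Q$ and $QW$. Since $\deg Q<g$, the sequence $u$ agrees with $R$ outside the windows of (R2). For $0\le k<w$ and $j=k-m$,
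$$u_k=R_k-\omega_j-q_j,\qquad u_{D+k}=R_{D+k}+\omega_j-q_j.\tag{9}$$

The sums $p+f$ with $(p,f)\in X\times\Delta$ are distinct, and so are the differences $p-f$. Indeed, a coincidence gives $0<|p-p'|=|f-f'|<g$. Then $f$ and $f'$ lie in one block, so $|p-p'|$ is the length of an edge. By Lemma 2(b), this contradicts the independence of $X$.

We can now check (9) in the four cases of (R2).

| Position $j$ | Coefficients | $(u_k,u_{D+k})$ |
|---|---|---|
| $\Omega$ | $\omega_j=0$, $q_j\in\{0,1\}$ | $(1-q_j,\ 1-q_j)$ |
| $(\Omega+1)\cup(\Omega+\Delta)$ | $q_j=0$, $\omega_j\in\{0,1\}$ | $(1-\omega_j,\ \omega_j)$ |
| $Z$ | $q_j=0$, $\omega_j=-1$ | $(1,\ 1)$ |
| other | $q_j=0$, $\omega_j\in\{0,-1\}$ | $(-\omega_j,\ 1+\omega_j)$ |

For the third row, write $j=\min S-2ig$ and take $p\in X\cap S$. Then $j=p-f$ with $f=2ig+p-\min S\in\Delta$.

So $u$ is binary. Its number of ON slots is
$$\sum_kR_k+Q(1)\Phi(1)=\sum_kR_k-2C=E/N.$$

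*Admissibility.* We have $F_1=Q\Phi$, so (4) gives $y_{b_1}=r$. By (3) and (R1), the state afterwards moves back and forth between $r$ and $\ell$, and $u$ is OFF on all peaks.

In view of (8), it remains to show that $y_k\le r$ for $D-n_*<k<b_1$. Running the dynamics backward from $y_{b_1}=r$ gives
$$y_k-r=(\theta-1)\sum_{i=k}^{b_1-1}\theta^{\,i-k}(r-u_i).\tag{10}$$
By (R4) and the table, a slot $i$ in this range can be OFF only if $i\ge D$ and $i-D\equiv0$ or $1\pmod\Lambda$. Also, $b_1-D=w$ is a multiple of $\Lambda$. Every final segment of the range therefore has a fraction of OFF slots at most $2/\Lambda$, which is less than $1-r$.

Thus all suffix sums of $r-u_i$ are nonpositive. The weights in (10) are positive and increasing, so summation by parts gives $y_k\le r$. ∎

### E. Proof of Lemma 5

Since $\Phi$ is monic, $F_j=Q\Phi=z^DQA-QB$ with $Q\in\mathbb Z[z]$. Again let $q_t$ and $\omega_t$ be the coefficients of $Q$ and $QW$. By (2),
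$$\deg(QB)=\deg F_j-D<D,$$
so the terms $z^DQA$ and $QB$ do not overlap. For $0\le k<b_j-D$ we obtain
$$u_k-R_k=-\omega_{k-m}-q_{k-m},\qquad u_{D+k}-R_{D+k}=\omega_{k-m}-q_{k-m}.\tag{11}$$
Adding these equations gives
$$(u_k-R_k)+(u_{D+k}-R_{D+k})=-2q_{k-m}.\tag{12}$$

*The degree of $Q$ is less than $m+g$.* Suppose that $t=\deg Q\ge m+g$, and put $k=t+m$. Then $k\ge w$ and $D+k+m=\deg F_j<b_j$. The numbers $R_k$, $R_{D+k}$ and $R_{D+k+m}$ lie outside the windows of (R2), so they are binary. Hence (12) forces $q_t=\pm1$ and
$$u_k-R_k=u_{D+k}-R_{D+k}=-q_t.$$
The leading coefficient of $F_j$ gives
$$u_{D+k+m}-R_{D+k+m}=q_t.$$
A nonzero difference of two binary numbers determines both of them. Thus $R_k=R_{D+k}\ne R_{D+k+m}$, which contradicts (R3).

*The polynomial $Q$ describes a set of vertices.* For $0\le t<m+g$, apply (12) with $k=t+m<w$. If $t\notin\Omega$, then $R_k+R_{D+k}=1$. The left side of (12) then has modulus at most one, so $q_t=0$. If $t\in\Omega$, then $R_k+R_{D+k}=2$, so $q_t\in\{0,1\}$. Therefore $Q=\sum_{p\in X}z^p$ for some $X\subset\Omega$.

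For $-m\le t<0$, let $\mu_t$ be the number of pairs $(p,f)\in X\times\Delta$ with $p-f=t$. For these $t$ we have $q_t=0$, $\omega_t=-\mu_t$ and $R_{m+t}=0$. So (11) reads
$$u_{m+t}=\mu_t,\qquad u_{D+m+t}=R_{D+m+t}-\mu_t.$$
Since $u$ is binary, $\mu_t\le1$ for all such $t$, and $\mu_t=1$ for $t\in Z$.

*The set $X$ is independent.* Let $p<p'$ be the ends of an edge of shape $S_i$. Both $2ig$ and $2ig+p'-p$ belong to $\Delta$. If $p$ and $p'$ were both in $X$, we would have $\mu_{p-2ig}\ge2$.

*The set $X$ meets every cell.* Let $S$ be a cell of shape $S_i$, with $i\le\sigma$. Since $\min S-2ig\in Z$, there are $p\in X$ and $f\in\Delta$ with $p-f=\min S-2ig$. Then $|f-2ig|=|p-\min S|<g$, so $f$ lies in the block $2ig+S_i$. Hence $p\in\min S+S_i=S$.

Thus $X$ is a transversal. ∎
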